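# Exact law of spike-time precision in weakly pulse-coupled networks of oscillating neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated neural oscillator reproduces its spike times when a fluctuating input is replayed. We determine how much of this precision survives in a network of $N$ identical phase oscillators. They receive independent frozen white noises of intensity $D$ and exchange short smooth pulses through independent centered Gaussian couplings of variance $\gamma/N$. The phase response function is analytic, vanishes at the spike, and has no period shorter than the cycle. The trials start with a fixed positive fraction of different phases. Letting $N\to\infty$, then $t\to\infty$, then $\gamma\to0$, we prove for every $D>0$ that spike times jitter on the scale $\gamma$, and we identify the limit law and its $1/x$ tail. Spike counts diffuse apart, over intermediate time windows, at the rate $A^2\gamma$, where $A>0$ is an explicit single-neuron average. If the response function and the pulse have nonzero first harmonics, the scale of the tail for small $D$ is $\gamma/D^2$, rather than the $\gamma/D$ given by the existing Fokker–Planck closure.

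---

A code built on spike times is useful only if the spikes can be reproduced. An isolated neuron reproduces them very well when a fluctuating current is replayed [1]. In a recurrent network, however, a timing error of one neuron becomes an input error for all the others. One would like to know whether such errors die out and, if not, how large they remain. Teramae and Fukai [2] posed this as a question about the phase differences between two copies of a random pulse-coupled network driven by the same noise. They averaged over the cycle and closed the resulting Fokker–Planck equation heuristically. Their closure predicts a nonzero width at every coupling strength. Their earlier approximation had predicted reliability below a critical coupling [3].

For single oscillators, synchronization by common noise is well understood [4], and a prescribed mismatch is known to produce heavy-tailed phase differences [5]. For networks of theta neurons, the acyclic parts have been analyzed mathematically [6], while simulations of recurrent networks show reliable spikes interrupted by unreliable episodes [7]. Replica calculations for binary units give a square-root feedback of errors, caused by the discontinuity of the units [8]. We know of no proof that determines the long-time variability across trials of a recurrent oscillator network.

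Here we solve this problem for weak coupling, starting from the finite network and using neither averaging nor a closure. The errors sustain themselves through rare *slips*, in which a neuron gains a spike in one trial relative to the other. Slips at rate $\nu$ make the recurrent inputs differ by an amount of order $\sqrt{\gamma\nu}$. This difference causes new slips at rate $A\sqrt{\gamma\nu}$, after a delay of order $\log(1/\gamma)$. We derive the corresponding delayed self-consistent equation and prove that the network selects its nonzero solution $\nu=A^2\gamma$.

Consider a fixed number, at least two, of trials $a=1,2,\dots$ of the network

$$
d\phi_i^a=dt+Z(\phi_i^a)\circ\big(\sqrt D\,dW_i+I_i^a\,dt\big),\qquad
I_i^a=\sum_{j=1}^N g_{ij}R_j^a,\qquad
R_j^a(t)=\sum_k\alpha(t-t^a_{j,k}).\tag{1}
$$

The equation is in the Stratonovich sense, and the spike times $t^a_{j,k}>0$ are the times at which $\phi_j^a$ is an integer. We assume the following throughout.

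- The $W_i$ are independent Brownian motions shared by all trials, and $D>0$ is arbitrary.
- The $g_{ij}$ are independent centered Gaussians of variance $\gamma/N$, shared by all trials and independent of the $W_i$. In the notation of [2], $\gamma=NG$.
- $Z$ is real analytic with least period 1, and $Z(0)=0$.
- The pulse $\alpha\not\equiv0$ is smooth and supported in $[0,1/4]$. It replaces the delta function of [2].
- The vectors of initial phases $(\phi_i^a(0))_a$, with entries in $[0,1)$, are i.i.d. in $i$ and independent of $g$ and $W$. Their law is exchangeable in $a$, does not depend on $\gamma$, and satisfies $\mathbb P(\phi_i^1(0)\ne\phi_i^2(0))>0$.

Constants $c,C>0$ may depend on $Z$, $\alpha$, $D$ and the initial law.

Let $\Phi_u$ be the flow of the vector field $Z$, and put $U=\sqrt D\,W+\int I\,dt$. The Doss–Sussmann transformation [9] writes each phase as

$$
\phi(t)=\Phi_{U(t)}(X(t)),\qquad \dot X=1/\Phi'_{U(t)}(X).\tag{2}
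$$

Since $\Phi_u$ fixes the zeros of $Z$ and $\dot X>0$, the phase crosses these zeros only upward, at isolated times. The spikes are the times at which $X$ is an integer.

We use the support theorem [10] and the following estimate of Kusuoka and Stroock [11].

**(KS)** Let a Stratonovich equation on the circle or the cylinder have coefficients that are bounded with all their derivatives. Suppose that the noise field and finitely many of its iterated brackets with the drift and noise fields span the tangent space uniformly. Then the time-one transition density is smooth, and it and each of its derivatives are bounded by $Ce^{-c|z-z'|^2}$.

For an isolated neuron, (KS) applies because the derivatives $Z^{(k)}$ have no common zero. Fix a point where $Z\neq0$. From any start, a control can let the phase reach this point by time 1 and hold it there until time 2. With (KS), this gives a Doeblin minorization at time 3.

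Let $r$ be the stationary mean of the Itô drift. Exponential mixing and (KS) show that $H(\phi)=\lim_{t\to\infty}(\mathbb E_\phi\phi(t)-rt)+\text{const}$ is smooth. We normalize $H(0)=0$. The function $H$ is nondecreasing and $H(\phi+1)=H(\phi)+1$. If $F_t$ is the stochastic flow, then $H'=\mathbb E[F_t'\,H'(F_t)]$, so $H'>0$ by the support theorem. In the phase $\theta=H(\phi)$, known as the mean-return-time phase [12], each neuron obeys the Itô equation

$$
d\theta=r\,dt+h(\theta)\big(\sqrt D\,dW+I\,dt\big),\qquad h\circ H=H'Z.\tag{3}
$$

Here $r=H'(0)>0$ is the firing rate of the isolated neuron.

The answer is expressed through two trials of one *isolated* neuron. Let $P_t$ be the semigroup of the pair $z=(\theta^1,\theta^2)$ on the torus, with common $W$ and $I=0$. Let $m$ be the fractional part of $\theta^2-\theta^1$, and put $\ell=m(1-m)$. This is comparable to the distance between the phases. Let $\mathcal Q$ be the class of symmetric functions $q$ that vanish on the diagonal and satisfy

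$$|q(z)-q(z')|\le C\,(\ell(z)+\ell(z'))\,|z-z'|.$$

It contains $\ell^2$ and all symmetric Lipschitz functions vanishing near the diagonal. With $\Delta R=R^2-R^1$, define

$$
\Pi(q)=\lim_{\ell(z)\to0}\frac1{\ell(z)}\int_0^\infty P_tq(z)\,dt,\qquad
\Gamma(t-t')=\Pi(q_{t,t'}),\qquad
q_{t,t'}(z)=\mathbb E_z[\Delta R(t)\Delta R(t')],\tag{4}
$$

where $t,t'\ge1$. Lemma 2 justifies these definitions. Since $m$ is a martingale, $\ell(z)$ is asymptotically the probability that a close pair slips. Thus $\Pi(q)$ is the mean time integral of $q$ per slip, and $\Gamma$ is the output covariance per slip.

Let $\theta$ be the stationary solution of (3) with $I=0$. Let $\eta$ be an independent centered stationary Gaussian process with covariance $\Gamma$. The linear response to $\eta$ is

$$
V(t)=\int_{-\infty}^tJ(t',t)\,h(\theta(t'))\,\eta(t')\,dt',\qquad
J(t',t)=\exp\int_{t'}^t\Big(\sqrt D\,h'(\theta)\,dW-\tfrac D2h'(\theta)^2\,dt\Big).\tag{5}
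$$

Finally, set

$$
A=\mathbb E\big[\operatorname{sgn}V(0)\;h(\theta(0))\,\eta(0)\big],\qquad \mu=\frac D2\int_0^1h'(\theta)^2\,d\theta.\tag{6}
$$

**Theorem 1.** *Under the assumptions above, $A>0$. As $N\to\infty$, then $t\to\infty$, then $\gamma\to0$, a randomly chosen neuron behaves as follows.*

*(a) The process $\big(\theta^1,(\theta^2-\theta^1)/\gamma\big)(t+\cdot)$, with the difference taken modulo 1, converges in law to $(\theta,AV)$. Jointly over all trials, $(\theta^a-\theta^1)/\gamma$ converges to $A(V^a-V^1)/\sqrt2$, where the $V^a$ are built from the same $W$ and independent copies of $\eta$. The displacement of a spike is asymptotic to $-1/r$ times the phase difference at that spike.*

*(b) $\mathbb P(|AV(0)|>x)\sim A^2/(\mu x)$ as $x\to\infty$.*

*(c) $\gamma^{-1}\mathbb E\,q(\theta^1(t),\theta^2(t))\to A^2\,\Pi(q)$ for every $q\in\mathcal Q$.*

*(d) For $\gamma^{-1/5}\le\tau\le\gamma^{-3/4}$, the mean square difference between the spike counts of two trials in $(t,t+\tau]$ is $A^2\gamma\tau\,(1+o(1))$.*

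The limit in $t$ means that the upper and lower limits agree as $\gamma\to0$. We do not claim convergence in $t$ at fixed $\gamma$.

We first take $N\to\infty$. The limit equations have the form found in [13], and the proof adapts the conditioning and discretization methods of [14] to spikes.

**Proposition 1.** *For every $\gamma>0$ and on every bounded time interval, the empirical law of $(W_i,(\theta_i^a)_a)$ converges in probability, together with its second moments. In the limit, each $\theta^a$ solves (3) with the common $W$ and an input $I^a$. The $I^a$ are centered, jointly Gaussian, independent of $W$ and the initial phases, and*

$$\mathbb E\,I^a(t)I^b(t')=\gamma\,\mathbb E\,R^a(t)R^b(t').\tag{7}$$

*Proof.* Let $S$ be a continuous periodic function with $S'(\theta)=\theta-\frac12$ on $(0,1)$. Since $h(0)=0$, the phase has no local time at the integers, and Itô's formula gives

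$$
r\int_0^t\lfloor\theta\rfloor\,dt'=S(\theta(0))-S(\theta(t))+\int_0^t\Big[r(\theta-\tfrac12)+\tfrac D2h^2\Big]dt'+\int_0^tS'h\,\big(\sqrt D\,dW+I\,dt'\big).
$$

The function $S'h$ is bounded and Lipschitz, and $R$ is the convolution of $\int_0^t\lfloor\theta\rfloor$ with $\alpha''$. Hence (1) is an equation with locally Lipschitz coefficients of linear growth, and it has a unique global solution. For two solutions of (3) with the same $W$, the Burkholder inequality gives, on bounded intervals,

$$
\mathbb E\sup_{[0,t]}\big(|\theta-\tilde\theta|^2+|R-\tilde R|^2\big)\le C\,\mathbb E|\theta(0)-\tilde\theta(0)|^2
+C\int_0^t\mathbb E\Big[|\theta-\tilde\theta|^2+|I-\tilde I|^2+\tilde I^2\min(1,|\theta-\tilde\theta|^2)\Big]dt'.\tag{8}
$$

If the initial phases differ, the bound on $R$ holds from time $1/4$ on. The analogous bounds hold for higher moments and for derivatives of $R$.

Take a probability space carrying $W$, the initial phases and independent standard normals $\xi_1,\xi_2,\dots$. Let $\mathcal J$ be the isometry of its $L^2$ space that maps an orthonormal basis to $(\xi_l)$. Then (7) follows from $I^a=\sqrt\gamma\,\mathcal JR^a$, which is (1) with $g$ replaced by another bounded operator. For the network we restrict to the event $\|g\|\le3\sqrt\gamma$, whose probability tends to 1, and include the average over $i$ in $\mathbb E$.

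In both systems, define a *held* version by freezing the input between multiples of a step $\delta$. The number of spikes is at most one plus the phase increment. Gronwall's lemma therefore bounds the mean squares of $R$ and $\dot R$ uniformly in $N$ and $\delta$. It also bounds all moments of the empirical mean squares.

The held network is a finite recursion. Each step multiplies by $g$ a vector that depends coordinatewise on the earlier products, the $W_i$ and the initial phases. Orthonormalize these vectors successively, choosing any new direction in case of dependence. Each new direction is determined by the earlier products and the data independent of $g$. Its image under $\sqrt{N/\gamma}\,g$ is therefore a fresh standard Gaussian vector.

The inputs of neuron $i$ thus equal $T_N\xi^{(i)}$, where the $\xi^{(i)}$ are i.i.d. standard Gaussian vectors and $T_NT_N^{\mathsf T}$ is $\gamma$ times the empirical Gram matrix. By (2), the outputs are continuous in the inputs and bounded by $Ce^{C\sup|U|}$. The law of large numbers consequently holds uniformly over bounded sets of matrices $T_N$. By induction on the steps, the held network converges to the held mean-field system.

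It remains to remove $\delta$. Apply (8) with $\tilde I$ a held input. Let $\mathcal E(t)$ be its left side, either between two held mean-field systems with steps at most $\delta$, or between the true and held networks after taking $\limsup_N$. The held inputs have Gaussian tails in the limit, uniformly in $\delta$. Hence

$$
\mathcal E(t)\le C\delta^2+C\int_0^t\inf_{M\ge1}\big(M^2\mathcal E+e^{-cM^2}\big)dt'\le C\delta^2+C\int_0^t\mathcal E\log(2+1/\mathcal E)\,dt'.
$$

Osgood's lemma gives $\mathcal E\to0$ as $\delta\to0$. This constructs the limit and proves the convergence. ∎

We next study how a difference between two trials propagates through one neuron. As in [15], we use logarithmic coordinates near the diagonal,

$$x=\theta^1,\qquad s=\log\frac m{1-m}.$$

They map the off-diagonal torus to a cylinder, on which $\ell\asymp e^{-|s|}$. We write $\partial$ for the gradient in $(x,s)$ and $\nabla$ for the gradient on the torus, so that $|\nabla f|\le C|\partial f|/\ell$. Fix $p=9/10$, and call inputs *small* on an interval if they are bounded there by $\gamma^{2/5}$.

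**Lemma 1.** *The isolated pair satisfies (KS) on the cylinder. There is $\beta<1$ such that, from every starting point,*

$$P_1\ell\le\ell-c\ell^2,\qquad P_1\ell^p\le\beta\ell^p,\qquad \mathbb E\,J(0,1)^p\le\beta.$$

*Suppose instead that the trials have small deterministic inputs on $[0,1]$ that differ by at most $y$. For small $\gamma$, the pair $z_1$ started from $z$ satisfies, with $\ell=\ell(z)$,*

$$
\begin{gathered}
\mathbb E\ell(z_1)\ge\ell-C(\ell^2+\gamma^{2/5}\ell+y),\qquad \mathbb E\ell(z_1)^p\le\beta\ell^p+Cy^p,\\
c\ell^2-Cy^2\le\mathbb E\ell(z_1)^2\le C(\ell^2+y^2).
\end{gathered}\tag{9}
$$

*Proof.* A vector field $f$ on the circle acts on pairs as

$$f(x)\,\partial_x+\frac{f(x+m)-f(x)}{m(1-m)}\,\partial_s.$$

These coefficients are smooth on the compact set $0\le m\le1$. It therefore suffices to check the bracket condition at each point of this set, which we may do in the phase $\phi$.

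At $m=0$ and $m=1$, the vectors $(Z^{(k)},\pm Z^{(k+1)})$ span the plane. Otherwise analyticity would give $Z'=\lambda Z$. At an interior point, failure of the condition would give, by analyticity, $f(\cdot+\delta)=\lambda f$ for every $f$ in the Lie algebra generated by the $Z^{(k)}$, with fixed $\lambda\ne0$ and $0<\delta<1$. Apply this to $Z$ and to $[Z,Z']=ZZ''-Z'^2\not\equiv0$. Then $\lambda=\lambda^2$, so $\delta$ is a period of $Z$, a contradiction.

The martingales $m$ and $J$ thus have nonconstant values at time 1. The ratios $\operatorname{Var}(m_1)/\ell^2$ and $P_1\ell^p/\ell^p$ extend continuously to $m=0,1$, with values $\operatorname{Var}J$ and $\mathbb EJ^p$. Since $P_1\ell=\ell-\operatorname{Var}(m_1)$, Jensen's inequality and compactness give the first three bounds, and also $P_1\ell\ge\ell-C\ell^2$.

Let $z_1'$ be the pair obtained when both trials receive $I^1$, and $z_1^0$ the pair obtained with no input. In every moment, the lifted phases of $z_1$ and $z_1'$ differ by $O(y)$, and the cylinder coordinates of $z_1'$ and $z_1^0$ differ by $O(\gamma^{2/5})$. The $s$-displacements of $z_1'$ and $z_1^0$ have Gaussian tails. This gives (9), after a slight increase of $\beta$. ∎

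It follows that the stationary phase is a function of $W$, that the integral (5) converges, and that $\mathbb E|V|^p<\infty$. By (8), $\mathcal Q$ is preserved by $P_t$ and contains $q_{t,t'}$.

**Lemma 2.** *For $q\in\mathcal Q$, the limit $\Pi(q)$ exists and $\Pi(P_tq)=\Pi(q)$. Put $u_n=P_nq$. Let $\kappa_n$ be the value at $n$ of the Gaussian density with mean $n_0=\mu^{-1}\log(1/\gamma)$ and variance $vn_0/\mu^2$, where $v>0$ is a constant defined below. Then:*

1. *$|u_n|+|\partial u_n|\le C\beta^n\ell^p$.*
2. *$\sum_n\sup_{\rho\le\ell\le2\rho}|\nabla u_n|\le C$ for every $\rho>0$.*
3. *For every $K$, $\ \sum_n\sup_{\gamma/K\le\ell\le K\gamma}\big|\nabla u_n-\Pi(q)\,\kappa_n\nabla\ell\big|\to0$ as $\gamma\to0$.*

*The estimates are uniform over functions with a common constant in the definition of $\mathcal Q$.*

*Proof.* By (KS),

$$|\partial P_1f(z)|\le C\int e^{-c|z-z'|^2}|f(z')|\,dz'\tag{10}$$

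on the cylinder. Item 1 follows from Lemma 1 and (10), and directly for $n=0$. Lemma 1 also gives $\sum_n|u_n|\le C\sum_nP_n\ell^2\le C\ell$. A shell $\rho\le\ell\le2\rho$ consists of at most two strips of bounded width in $s$, so (10) gives item 2.

Let $L$ be the time-one operator of the linearized motion, in which $s$ increases by $\log J$. This is the pair motion at $m=0$, so it satisfies (KS). Write $Lf=e^s\tilde L(e^{-s}f)$. Since $\mathbb EJ=1$, the operator $\tilde L$ is Markov. By Girsanov's theorem, the generator of $x$ under $\tilde L$ is $r\partial_x+\frac D2\partial_xh^2\partial_x$, which preserves Lebesgue measure. The drift of $s$ is $\frac D2h'^2$, with mean $\mu$.

We obtain a local limit theorem by Nagaev's method [16]. On continuous functions of $x$, let

$$T_\zeta f(x)=\tilde{\mathbb E}_x\big[e^{\zeta(s_1-s_0)}f(x_1)\big].$$

By the Doeblin argument above, the law of $(x_3,s_3-s_0)$ dominates a fixed multiple of the uniform law on a rectangle of fixed size. Hence $\|T_{i\omega}^3\|\le1-c\min(\omega^2,1)$. For bounded $\operatorname{Re}\zeta$, (KS) gives

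$$\|T_\zeta-T_{i\operatorname{Im}\zeta}\|\le C|\operatorname{Re}\zeta|,\qquad \|T_\zeta\|\le C(1+|\zeta|)^{-2}.$$

Near $\zeta=0$ there is a spectral gap, and the leading eigenvalue is $\exp(\mu\zeta+v\zeta^2/2+O(\zeta^3))$. The bound on $T_{i\omega}^3$ forces $v>0$.

Invert the transform $T_\zeta^n$ on the lines $\zeta=(\pm1+i\omega)/\sqrt n$. By the preceding bounds, $e^{-n\mu\zeta}T_\zeta^nf$ converges in $L^1(d\omega)$ to $e^{v(\pm1+i\omega)^2/2}\int f$, uniformly in $x$ and $\|f\|_\infty\le1$. Let $\mathcal N_v$ be the centered normal density of variance $v$. For all large $n$ and all $|f(x,s)|\le e^{-p|s|}$, we obtain

$$
\Big|\tilde L^nf(x,s)-\frac1{\sqrt n}\,\mathcal N_v\Big(\frac{s+n\mu}{\sqrt n}\Big)\iint f\Big|\le\frac{\epsilon_n}{\sqrt n}\,e^{-|s+n\mu|/\sqrt n},\qquad\epsilon_n\to0.\tag{11}
$$

For each fixed $n$, $\tilde L^nf=O(e^{-p|s|})$. Summing over $n$ gives $\sum_n|\tilde L^nf|\le C$. When $s-\log\gamma$ stays bounded, it also gives $\sum_n|\tilde L^nf-\mu^{-1}\kappa_n\iint f|\to0$.

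To return to the nonlinear motion, put $f_j=(P_1-L)u_j$. Then

$$u_n=L^nq+\sum_{j<n}L^{n-1-j}f_j.$$

Started from $s\le0$, the two motions have the same $x_1$, and their values of $s_1$ differ by $O(e^s)$ in every moment. Item 1 then gives $e^{-s}|f_j|\le C\beta^je^{-p|s|}$. For $s\ge0$ this bound is immediate. We may therefore apply (11) term by term. Since $\sum_n|\kappa_{n+1}-\kappa_n|\to0$, we find

$$\sum_n\big|e^{-s}u_n-\pi_q\,\kappa_n\big|\to0,\qquad \pi_q=\frac1\mu\iint e^{-s}\Big(q+\sum_jf_j\Big)dx\,ds,\tag{12}$$

uniformly for bounded $s-\log\gamma$. The end $s\to+\infty$ follows by symmetry.

Thus $\sum_nu_n/\ell$ is bounded and tends to $\pi_q$ at the diagonal. By dominated convergence, so does $P_t\sum_nu_n/\ell$. Integrating over $0\le t\le1$ shows that $\Pi(q)=\pi_q=\Pi(P_tq)$. Finally, apply (10) to $u_n-\pi_q\kappa_nm$ and use $P_1m=m$. Equation (12) and dominated convergence give item 3. ∎

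Since $q_{t+\tau,t'+\tau}=P_\tau q_{t,t'}$ and $\Pi$ is positive, $\Gamma$ is a stationary covariance. It is smooth by (8). For $q_0=D\,(h(\theta^2)-h(\theta^1))^2$, Itô's formula gives $\int_0^\infty P_tq_0\,dt=\ell$. Hence

$$\Pi(q_0)=1.\tag{13}$$

We now close the loop in the mean-field system of Proposition 1, with $\gamma$ small. Counting spikes in a window of length $1/4$ gives

$$\mathbb E\big(|R^a(t)|^2+|\dot R^a(t)|^2\big)\le C\big(1+\gamma\sup_{t'\le t}\mathbb E|R^a(t')|^2\big).$$

The left side is therefore bounded uniformly in time. By (7) and Gaussian concentration, the inputs fail to be small on a given unit interval with probability at most $\exp(-c\gamma^{-1/5})$. Phase increments and spike counts have bounded moments, so this event contributes less than any power of $\gamma$ to the estimates below. We omit it. Since the inputs are independent of $W$, we may condition on them and use Lemma 1.

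Let $z_k$ be the pair at time $k$, and put $\ell_k=\ell(z_k)$ and $Y=I^2-I^1$. Define

$$e_k=\mathbb E\ell_k^2+\gamma^3,\qquad a_k=\sqrt{\gamma e_k},\qquad y_k^2=\int_k^{k+1}(Y^2+\dot Y^2)\,dt.$$

**Lemma 3.** *For all $k$, $\ ce_k\le e_{k+1}\le Ce_k$ and $\mathbb Ey_k^2\le Ca_k^2$. If $e_k\ge2\gamma^3$, then $\mathbb E\int_k^{k+4}Y^2dt\ge ca_k^2$.*

*Proof.* Equations (7) and (8) give

$$\mathbb Ey_{k+1}^2\le C\gamma\big(e_k+\mathbb Ey_k^2+\mathbb Ey_{k+1}^2\big),$$

and $\mathbb Ey_0^2\le C\gamma\le C\gamma e_0$. The first two claims follow together by induction, using the last line of (9).

For the third, restart (2) at time $k$. With probability at least $c$, the oscillation of $W$ on $[k,k+4]$ is so small that $X^1$ and $X^2$ have speeds within one percent of 1. Take a spike $t_1\in[k+1,k+3]$ of trial 1, and let $t_2$ be the nearest spike of trial 2. Gronwall's lemma for (2), run backward, gives $|t_1-t_2|\ge c\ell_k-C\sup_{[k,k+4]}|Y|$.

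All other spikes are farther than $1/4$ from $t_1$. Hence $\Delta R=\alpha(\cdot-t_2)-\alpha(\cdot-t_1)$ on $[t_1,t_1+\frac14]$. The $L^2$ norm of this function is at least $c|t_1-t_2|$, because $\alpha'\not\equiv0$ and no nontrivial translate of $\alpha$ agrees with $\alpha$ on $[0,\frac14]$. Now use (7) and the first two claims. ∎

Identical trials solve (7) for every $\gamma$, so we must show that the network does not approach this solution.

**Lemma 4.** $\ \limsup_{k\to\infty}e_k\ge c\gamma$.

*Proof.* We first show that a difference of inputs can be amplified by any fixed factor. Fix $M$. Suppose that the inputs are deterministic and small on $[0,5]$, that $\sigma=\|Y\|_{L^2[0,4]}>0$, and that $\|Y\|_{H^1[0,5]}\le M\sigma$. We claim that, for small $\gamma$ and every initial pair,

$$\mathbb P(\ell_5>M\sigma)\ge c_M>0.\tag{14}$$

Otherwise there is a sequence with $\gamma\to0$ along which the probability vanishes. Pass to a subsequence on which $\theta^1(0)$ converges, $Y/\sigma\to\hat Y$ uniformly, and the signed initial difference divided by $\sigma$ converges in $[-\infty,\infty]$. An infinite limit is impossible, since $\ell_5\ge c\ell_0-O(\sigma)$ with probability at least $1/2$. Hence the difference divided by $\sigma$ converges to a solution of

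$$d\hat V=\sqrt D\,h'(\theta)\hat V\,dW+h(\theta)\hat Y\,dt,$$

where $\hat Y\not\equiv0$ on $[0,4]$. At some fixed time before 4, both $\hat V$ and $h(\theta)$ are therefore nonzero with positive probability.

Between zeros of $Z$, the ratio $Q=\hat V/h(\theta)$ obeys

$$\dot Q=-\frac{Z'(\phi)}{Z(\phi)}\,Q+\hat Y.$$

Just to the left of a zero, $-Z'/Z$ is arbitrarily large. A control can move $\phi$ there quickly, hold it while $|Q|$ grows as much as we wish, and bring it back quickly before time 5. The support theorem gives $\mathbb P(|\hat V(5)|>M)>0$. This contradiction proves (14).

Next we construct a quantity that grows once a difference exceeds the perturbations still to come. Choose $\epsilon>0$ with $\beta e^{\epsilon(1-p)}<1$. For a large constant $K$, set

$$b_k=K\sup_{i\ge k}e^{-\epsilon(i-k)}(y_i+a_i),\qquad F_k=\ell_k-b_k^{1-p}\ell_k^p.$$

The $b_k$ depend only on the inputs, and they satisfy $b_{k+1}\le e^\epsilon b_k$ and $b_k\ge\gamma^2$. If $\ell_k>b_k$, then

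$$y_k\le K^{-1}b_k^{1-p}\ell_k^p,\qquad y_k^p\le K^{-p}\ell_k^p,\qquad \ell_k\le\gamma^{-1/5}b_k^{1-p}\ell_k^p.$$

Conditionally on the inputs and the past, (9) then gives

$$\mathbb EF_{k+1}\ge(1+\gamma^{1/3})F_k+c\,b_k^{1-p}\ell_k^p-C\ell_k^2.$$

If $\ell_k\le b_k$, the positive part $F_k^+$ vanishes. Combining the two cases,

$$\mathbb EF_{k+1}^+\ge(1+\gamma^{1/3})\,\mathbb EF_k^++c\,a_k\,\mathbb P(\ell_k>b_k)-Ce_k.$$

Fix $k_1$ and sum over $k\ge k_1$ with the weights $d_k=(1+\gamma^{1/3})^{k_1-k}$. The $F$ terms telescope, leaving

$$\sum_kd_k\,a_k\,\mathbb P(\ell_k>b_k)\le C\sum_kd_ke_k.\tag{15}$$

Call $j$ *leading* if $a_i\le a_je^{\epsilon(i-j)/2}$ for all $i\ge j$. For any $k$, a maximizer of $a_je^{-\epsilon j/2}$ over $j\ge k$ is leading and satisfies $a_k\le a_je^{-\epsilon(j-k)/2}$. The leading times therefore carry a fixed fraction of $\sum_kd_ka_k$. Those with $e_j<2\gamma^3$ contribute $O(\gamma^{5/3})$.

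At any other leading time, Lemma 3 gives $\mathbb Eb_j\le Ca_j$. Since $Y$ is Gaussian, Lemma 3 and the Paley–Zygmund inequality give $\|Y\|_{L^2[j,j+4]}\ge ca_j$ with probability at least $c$. By Markov's inequality, we may also require $b_j\le Ca_j$. On this event (14) applies, with a constant $M$ large enough that $b_{j+5}\le M\sigma$. Thus $\mathbb P(\ell_{j+5}>b_{j+5})\ge c$, and (15) becomes

$$\sum_kd_ka_k\le C\sum_kd_ke_k+C\gamma^{5/3}.$$

If $e_{k_1}\ge\gamma^{5/4}$, the last term is negligible compared with $a_{k_1}$. Then $a_k\le Ce_k$, that is $e_k\ge c\gamma$, for some $k\ge k_1$. By Lemma 3, $e_{k+1}\ge\gamma^{5/4}$, so we can repeat the argument from $k+1$. Starting with $k_1=0$ proves the lemma. ∎

*Proof of Theorem 1.* From now on, $O$ and $o$ refer to $\limsup_{k\to\infty}$ followed by $\gamma\to0$.

*Step 1: the output caused by an input difference.* Put $\bar a=\limsup_ka_k\ge\gamma^2$. By (9), $\mathbb E\ell_k^p=O(\bar a^p)$. Let $z_k'$ be obtained from $z_{k-1}$ by giving both trials the input $I^1$. Telescope $\mathbb Eu_n(z_{k-n})$ over $0\le n<n_1=\lceil\log^2\gamma\rceil$. Item 1 of Lemma 2 controls the final term and the effect of the common input. We get

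$$\mathbb Eq(z_k)=\sum_{n<n_1}\mathbb E\big[u_n(z_{k-n})-u_n(z'_{k-n})\big]+O(\gamma^{2/5}\bar a^p).\tag{16}$$

The error is $O(\gamma^{1/5}\bar a)$.

The points $z_j'$ and $z_j$ are joined by a segment in the second coordinate, whose length is $O(\bar a)$ in $L^2$. The expected length of its part in the shell $\rho\le\ell\le2\rho$ is at most

$$C\min\big\{\rho,\ \bar a\,(\bar a/\rho)^{p/2}\big\}.\tag{17}$$

The first bound is the width of the shell. For the second, the segment meets the shell only if its length plus $\ell(z_j')$ is at least $\rho$. This has probability $O((\bar a/\rho)^p)$, and we apply Cauchy–Schwarz.

Summing (17) over dyadic $\rho$ and using item 2 of Lemma 2, we find $\mathbb Eq(z_k)=O(\bar a)$. For $q=\ell^2$ this reads $\bar a^2/\gamma\le C\bar a$. Hence $\bar a\le C\gamma$ and $\mathbb E\ell_k^p=O(\gamma^p)$.

The shells outside $[\gamma/K,K\gamma]$ now contribute $O(K^{-p/2}\gamma)$ to (16). The same is true with $\kappa_n\ell$ in place of $u_n$. On the remaining shells we use item 3. Letting $K\to\infty$ gives

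$$
\mathbb Eq(z_k)=\gamma\,w_k\,\Pi(q)+o(\gamma),\qquad
w_k=\sum_{n<n_1}\kappa_n\,\iota_{k-n},\qquad
\iota_k=\gamma^{-1}\mathbb E\big[\ell(z_k)-\ell(z_k')\big].\tag{18}
$$

The $\iota_k$ are bounded. Hence $w_k$ is bounded and $|w_{k+1}-w_k|=O(n_0^{-1/2})$. By (13), $w_k\ge-o(1)$.

*Step 2: the input difference caused by the output.* Take a sequence $\gamma\to0$, with $k$ sufficiently large depending on $\gamma$, along which $w_k\to w$. Fix $t,t'$ and an integer $i\le\min(t,t')-1$. By (8), removing the inputs after time $k+i$ changes $\mathbb E\,\Delta R(k+t)\Delta R(k+t')$ by $O(\gamma^{2/5}\gamma^p)=o(\gamma)$. Equations (7) and (18), with $q=q_{t-i,t'-i}$, therefore give

$$\gamma^{-2}\,\mathbb E\,Y(k+t)Y(k+t')\to w\,\Gamma(t-t').$$

Lemma 3 gives tightness. Thus $Y(k+\cdot)/\gamma$ converges to $\sqrt w\,\eta$, independently of $W$.

Since $I^1\to0$, the Doeblin property shows that $\theta^1(k+\cdot)$ converges jointly to the stationary phase $\theta$. The phase difference divided by $\gamma$ is tight. Every limit $\Psi$ solves the linearized equation, so for each integer $n$,

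$$\Psi(t)=J(-n,t)\Psi(-n)+\sqrt w\int_{-n}^tJ(t',t)\,h(\theta(t'))\,\eta(t')\,dt'.$$

Here $\mathbb E|\Psi(-n)|^p\le C$. By Lemma 1, the first term vanishes as $n\to\infty$. Hence $\Psi=\sqrt w\,V$.

Put $V^-=J(-1,0)V(-1)$. The variables $(\ell(z_k)-\ell(z_k'))/\gamma$ are bounded in $L^2$, so $\iota_k\to\sqrt w\,\mathbb E(|V(0)|-|V^-|)$. The function $V(t)/J(-1,t)$ is continuously differentiable, which gives

$$|V(0)|-|V^-|=\int_{-1}^0J(t,0)\operatorname{sgn}V(t)\;h(\theta(t))\,\eta(t)\,dt.$$

Given $\eta$ and the noise up to time $t$, the mean of $J(t,0)$ is 1. Thus $\mathbb E(|V(0)|-|V^-|)=A$. The sequence was arbitrary, so $\iota_k=A\sqrt{w_k^+}+o(1)$. We have derived the self-consistent equation

$$w_k=A\sum_{n<n_1}\kappa_n\sqrt{w_{k-n}^+}+o(1).\tag{19}$$

*Step 3: selection of the nonzero solution.* Lemma 4 and (18) give $\limsup_kw_k\ge c$. Equation (19) then forces $A>0$ and $\limsup_kw_k\le A^2+o(1)$.

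Since $w$ varies slowly, there are constants $c_1,w_*>0$ such that $w\ge w_*$ on arbitrarily late intervals of length $c_1\sqrt{n_0}$. Suppose that $w\ge w_*$ on an interval of at least this length. If $k-n_0$ lies within $\sqrt{n_0}$ of the interval, the Gaussian weights in (19) give it mass at least $c_2>0$. Hence $w_k\ge Ac_2\sqrt{w_*}-o(1)$, which exceeds $w_*$ once we decrease $w_*$ suitably.

The interval thus reproduces itself $n_0$ steps later, longer by $\sqrt{n_0}$ at each end. After finitely many repetitions its length exceeds $n_1$. From then on, (19) gives $w_k\ge w_*$ by induction. The lower limit $\underline w\ge w_*$ satisfies $\underline w\ge A\sqrt{\underline w}-o(1)$. Therefore

$$w_k=A^2+o(1).$$

*Step 4: parts (a) and (c).* Equation (18) gives (c) at integer times. For other times, apply it to $P_{t-\lfloor t\rfloor}q$ and use (8). Step 2 gives (a) for two trials. For several trials, exchangeability shows that the differences $I^a-I^1$ have the same Gaussian law as differences of independent processes whose covariance is half that of $Y$. The same linearization then gives the joint limit. Restarting (2) at a spike, where $\dot X=1$ and $H'=r$, converts phase differences into displacements of the spike.

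*Step 5: part (b).* We follow the implicit renewal idea of Goldie [17]. Let $f(x,V)$ be bounded, Lipschitz, even in $V$ and zero near $V=0$. Identify $|V|$ with $e^s$, and put $G=\sum_nL^nf$. By (11), $G/|V|$ is bounded and tends to

$$c_f=\frac1\mu\int_0^1\!\!\int_0^\infty f(x,V)\,\frac{dV}{V^2}\,dx$$

as $V\to0$. By (KS) and $G=f+LG$, the function $G$ is Lipschitz in $V$. By Lemma 1, $|G|\le C|V|^p$. Stationarity gives

$$\mathbb Ef(\theta(0),\delta V(0))=\mathbb E\big[G(\theta(0),\delta V(0))-G(\theta(0),\delta V^-)\big].$$

Since $V(0)-V^-$ is integrable, the right side is $\delta\,(Ac_f+o(1))$ as $\delta\to0$. Approximating the indicator of $|V|>1$ from above and below gives $\mathbb P(|V(0)|>x)\sim A/(\mu x)$, which is (b).

*Step 6: part (d).* The increment of $\theta^2-\theta^1$ over the window has a martingale part of variance $\int\mathbb Eq_0(z_{t'})\,dt'$. By (c) and (13), this is $A^2\gamma\tau(1+o(1))$. The drift $(h(\theta^2)-h(\theta^1))I^1+h(\theta^2)Y$ has $L^2$ norm $O(\gamma^{9/10})$, so its integral is $o(\sqrt{\gamma\tau})$.

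The difference of spike counts differs from this increment by fractional parts at the two ends. At each end, their mean square is $O(\gamma)$ plus the probability that $\theta^1$ lies within $2\ell$ of an integer. Condition on the inputs and on the pair one time unit earlier. Let $\ell_*$ be its value of $\ell$, and let $y_*$ be the supremum of $|Y|$ over that unit. By (8), $\ell\le\gamma^{-1/100}(\ell_*+y_*)$ except with probability smaller than any power of $\gamma$.

By (KS), Girsanov's theorem and Hölder's inequality, $\theta^1$ falls in a given interval of length $\delta$ with conditional probability at most $C\delta^p$. The end terms are thus $O(\gamma^{0.89})=o(\gamma\tau)$. ∎

We now examine weak input, the regime considered in [2]. Their main example is the theta neuron, $Z=1-\cos2\pi\phi$ in our units. For it, their Eqs. (9) and (10) give a wrapped Cauchy law whose width is proportional to $\gamma/D$ at weak coupling. Theorem 1 confirms the linear dependence on $\gamma$ and the exponent of the tail. The dependence on $D$ is different.

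**Theorem 2.** *Assume in addition that $\int_0^1Z(\phi)e^{-2\pi i\phi}d\phi\neq0$ and $\hat\alpha=\int\alpha(t)e^{-2\pi it}dt\ne0$, as holds for the theta neuron with any nonnegative pulse. Then $\mu\asymp D$ and $A^2\asymp1/D$ as $D\to0$. The scale $\gamma A^2/\mu$ of the tail in Theorem 1 is therefore of order $\gamma/D^2$.*

*Proof.* In this proof, constants do not depend on $D$. We have $H'+\frac D2Z(ZH')'=r$. Evaluating this equation and its derivatives at the extrema of $H',H'',\dots$ gives $r=1+O(D)$ and $H'=1+O(D)$ in every $C^k$ norm. Hence $h\to Z$ smoothly and $\mu/D\to\mu_0=\frac12\int Z'^2$.

Let $f(x,s)$ have bounded derivatives and zero mean in $x$. Itô's formula for its primitive in $x$ shows that $D\int_0^{\tau/D}f\,dt\to0$ in $L^2$, uniformly in the starting point. On the time scale $1/D$, drifts and brackets may thus be replaced by their averages over $x$. The average of $(h(x+m)-h(x))^2/\ell^2$ is bounded below. It follows that

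$$P_{1/D}\ell\le\ell-c\ell^2,\qquad \mathbb EJ(0,1/D)^{1/2}\le1-c.\tag{20}$$

The first bound gives $\Pi(\ell^2)\le C/D$, and (13) gives $\Pi(\ell^2)\ge c/D$. By (8) and (6),

$$A^2\le C\,\Gamma(0)\le C\,\Pi(\ell^2)\le C/D.$$

For the lower bound, we first locate the spectral measure $\hat\Gamma$ of $\Gamma$. Fix a small $\epsilon$ and a smooth bump $\chi\ge0$ supported in $[\epsilon^3/2,\epsilon^3]$. For an isolated pair with signed initial difference $\delta\in[-\frac12,\frac12]$, put

$$\Xi=\int\chi(Dt)\,e^{-2\pi it}\,\Delta R(t)\,dt.$$

With probability at least $1/2$, both $\theta^1(t)-t$ and $s(t)$ vary by at most $\epsilon$ up to time $2\epsilon^3/D$, and $\sqrt D\,W$ oscillates by at most $\epsilon$ on each unit interval in this range. By (2), the spikes of trial 1 then occur at $t_k=k-\theta^1(0)+O(\epsilon)$, and those of trial 2 occur $\delta(1+O(\epsilon))$ earlier. Hence

$$\Xi=\hat\alpha\,e^{2\pi i\theta^1(0)}\sum_k\chi(Dt_k)\big(e^{2\pi i\delta}-1+O(\epsilon|\delta|)\big)+O_\epsilon(|\delta|).$$

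Thus $\mathbb E_z|\Xi|^2\ge c\ell^2/D^2$. Applying $\Pi$ gives

$$\int\big|\hat\chi\big((\omega-2\pi)/D\big)\big|^2\,\hat\Gamma(d\omega)\ge c/D.$$

The total mass of $\hat\Gamma$ is at most $C/D$. For a large constant $K$, the band $|\omega-2\pi|\le KD$ therefore has mass at least $c/D$.

Let $V_n=\int_0^nJ(t,n)\,h(\theta)\,\eta\,dt$. By Step 2 and dominated convergence, $\mathbb E|V_{n+1}|-\mathbb E|V_n|\to A$. Given $W$, the variable $V_n$ is Gaussian with variance $\int|F_n|^2d\hat\Gamma$, where

$$F_n(\omega)=\int_0^nJ(t,n)\,h(\theta(t))\,e^{-i\omega t}\,dt.$$

Cauchy–Schwarz on the band gives $A\ge cD^{-1/2}\liminf_n\inf_\omega\mathbb E|F_n(\omega)|/n$, with $\omega$ ranging over the band.

We bound this by a change of measure of the kind used in [18]. Let $\mathbb E^{t_0}$ be the expectation with density $J(t_0,n)$, and put $\rho(t)=J(t,n)/J(t_0,n)$. Then

$$\mathbb E|F_n(\omega)|=\int_0^n\mathbb E^{t_0}\,\frac{\big|\int_0^n\rho\,h(\theta)\,e^{-i\omega t}dt\big|}{\int_0^n\rho\,dt}\;dt_0.\tag{21}$$

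Take any sequence with $D\to0$, with $t_0$ and $n-t_0$ at least $D^{-2}$, and with $(\omega-2\pi r)/D\to\omega'$. Use the slow time $\tau=D(t-t_0)$. By averaging and the martingale central limit theorem,

$$\log\rho\to B(\tau)-\mu_0|\tau|,\qquad \theta(t)-\theta(t_0)-r(t-t_0)\to\tilde B(\tau).$$

Here $B$ and $\tilde B$ are two-sided Brownian motions with variances $2\mu_0$ and $\int Z^2$. They are independent because $\int ZZ'=0$. The tails of both integrals are controlled by (20), since $\mathbb E^{t_0}\rho(t)^{1/2}$ equals $\mathbb EJ^{1/2}$ over an interval of length $|t-t_0|$. All harmonics of $h$ except the first oscillate away.

The ratio in (21) therefore converges in law to a nonzero constant times

$$\Big|\int e^{B-\mu_0|\tau|}\,e^{2\pi i\tilde B-i\omega'\tau}d\tau\Big|\Big/\int e^{B-\mu_0|\tau|}d\tau.$$

The integral in the numerator is not almost surely zero. Indeed, averaging it first over $\tilde B$ and then over $B$ gives $\int e^{-c|\tau|-i\omega'\tau}d\tau>0$. So the integrand of (21) is bounded below, uniformly in small $D$, in the band and in such $t_0$. Hence $A\ge cD^{-1/2}$. ∎

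The proof shows where the extra factor $1/D$ arises. Identical oscillators fire almost periodically, so a fixed fraction of the power of a slip lies within $O(D)$ of their common frequency. This is the band to which the receiving neurons respond most strongly. A Fokker–Planck equation built from increments over one cycle treats successive cycles as independent and omits this resonance.

The theorems also say how the broad distribution should be read. By part (a), the times of one given spike across trials are asymptotically independent Gaussians around a common center, with a width determined by the stimulus. The heavy tail appears only when spikes with different widths are pooled. Parts (b) and (d) tie that tail to the variability of counts. With $\nu=A^2\gamma$, the fraction of neurons whose phases differ by more than $\delta$ is asymptotically $\nu/(\mu\delta)$ when $\delta$ is a large multiple of $\gamma$. The coefficient $\mu$ belongs to the isolated neuron, so this relation involves neither the coupling strength nor the pulse shape.

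Our proofs require pulses of finite width, centered couplings and small $\gamma$, and they take $N\to\infty$ before $t\to\infty$. Delta pulses, biased or strong couplings, and the steady state at fixed $N$ remain open.

---

[1] H. L. Bryant and J. P. Segundo, J. Physiol. **260**, 279 (1976); Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] J. Teramae and T. Fukai, Phys. Rev. Lett. **101**, 248105 (2008); arXiv:0906.3940.

[3] J. Teramae and T. Fukai, arXiv:0708.0862.

[4] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[5] D. S. Goldobin and A. Pikovsky, Phys. Rev. E **71**, 045201(R) (2005); H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).

[6] K. K. Lin, E. Shea-Brown, and L.-S. Young, J. Nonlinear Sci. **19**, 497 (2009).

[7] G. Lajoie, K. K. Lin, and E. Shea-Brown, arXiv:1209.3051.

[8] C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998); C. Keup, T. Kühn, D. Dahmen, and M. Helias, arXiv:2002.11006.

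[9] H. Doss, Ann. Inst. H. Poincaré B **13**, 99 (1977); H. J. Sussmann, Ann. Probab. **6**, 19 (1978).

[10] D. W. Stroock and S. R. S. Varadhan, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. III, p. 333 (1972).

[11] S. Kusuoka and D. Stroock, J. Fac. Sci. Univ. Tokyo Sect. IA Math. **32**, 1 (1985).

[12] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013); A. Cao, B. Lindner, and P. J. Thomas, SIAM J. Appl. Math. **80**, 422 (2020).

[13] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Celentano, C. Cheng, and A. Montanari, arXiv:2112.07572.

[15] P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields **80**, 169 (1988).

[16] Y. Guivarc'h and J. Hardy, Ann. Inst. H. Poincaré Probab. Statist. **24**, 73 (1988).

[17] C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991); see also H. Kesten, Acta Math. **131**, 207 (1973).

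[18] A. B. Dieker and B. Yakir, Bernoulli **20**, 1600 (2014).
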